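# A Polynomial Grid Theorem for Causal Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Causal treewidth bounds the cost of inference in structural causal models whose mechanisms are unknown. We identify the structures that make it large, taking causal treewidth with no limit on mechanism replication. There are two: a grid whose cells contain their own exogenous variables, and a directed grid of mechanisms fed from one side. Each forces large causal treewidth. Conversely, a causal graph with $n$ nodes, families of size at most $\Delta$, and neither grid of order $g$ has causal treewidth at most $(g\Delta\log\log n)^{O(1)}\log n$. Unlike in the classical grid theorem, the factor $\log n$ is necessary. Both grids can encode hard problems using binary variables only. It follows that a class of causal graphs over binary variables has monotone arithmetic circuits of quasi-polynomial size exactly when its causal treewidth is polylogarithmic in the model size. If satisfiability requires circuits of size $2^{m^{\Omega(1)}}$, the same condition is necessary for arbitrary Boolean circuits that merely approximate the probability of evidence.

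## INTRODUCTION

The standing of treewidth in probabilistic reasoning rests on two results. The first is that small treewidth makes inference easy. The second is that a graph of large treewidth contains a large grid minor [Robertson and Seymour, 1986], of order polynomial in the treewidth [Chekuri and Chuzhoy, 2016]. Hard problems can be laid out on this grid, so every graph of large treewidth has hard parameterizations, even over binary variables [Chandrasekaran et al., 2008]. Sharper lower bounds are available when variable cardinalities are allowed to grow [Marx, 2010, Kwisthout et al., 2010].

These lower bounds need not hold once we know that some variables are functions of their parents. Darwiche [2020, 2021] showed that such knowledge can yield exponential savings even if the functions are unknown. Chen and Darwiche [2022] formalized the resulting parameter, *causal treewidth*, and gave rules that exhaust the savings available from thinning a jointree. This provides the first of the two results for causal treewidth. It leaves open what a graph of large causal treewidth must contain, and whether some quite different technique could make such a graph easy.

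The classical grid theorem does not settle these questions. A grid of mechanisms that descends from one binary exogenous variable has only two feasible states, so a useful grid must be supplied with many independent inputs. The paths that supply them may have to cross the grid and each other, and a binary variable cannot carry two signals through a crossing.

We prove a grid theorem that accounts for this supply. It says that causal treewidth, with no limit on replication, is governed by two kinds of grid. The bounds are polynomial in the grid order and the family size, up to a factor $(\log n)^{1+o(1)}$. Both kinds of grid are needed, and so is a factor $\log n$. We then show that either grid supports hard instances over binary variables. Hence, on every causal graph, the logarithm of the smallest monotone circuit size is polynomially related to causal treewidth, up to logarithmic terms in the model size. Under a standard hardness assumption, this extends to arbitrary methods of exact or approximate inference. These lower bounds allow evidence on any endogenous variables.

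We draw on several lines of work. Measuring a cluster by the number of variables that determine it is due to Adler [2008], and our two preliminary theorems adapt that idea to causal jointrees. Acyclic grids appear in the study of directed treewidth [Reed et al., 1996, Kawarabayashi and Kreutzer, 2015]. Hatzel et al. [2024] extract them from sequences of digraphs with exponential bounds, and Campos et al. [2026] present a polynomial bound for the directed grid theorem. That theorem does not apply to causal graphs, whose directed treewidth is zero. We give a self-contained extraction of the acyclic grids we need, without claiming priority for polynomial bounds on that step. Other borrowed techniques are credited where they are used.

We begin by reviewing causal treewidth. We then define the two grids and state the main theorem, followed by its consequences for binary models. All proofs are in the appendix.

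## MOTIVATION AND PRELIMINARIES

A *causal graph* $G$ is a DAG whose roots are *exogenous* and whose other nodes are *endogenous*. The *family* of a node $X$ consists of $X$ and its parents, and it carries a factor $f_X$. For endogenous $X$, this factor is a *mechanism*: a 0/1 table specifying $X$ as a function of its parents. The *skeleton* of $G$ ignores edge directions, and the *moral graph* also joins parents of a common child.

We write $n$ for the number of nodes and $\Delta$ for the largest family size, or 2 if this is larger. We write $N$ for the total number of table entries when all variables are binary. Paths are directed unless stated otherwise, and disjoint means node-disjoint. Constants hidden by $O$ and $\Omega$ do not depend on $G$.

A *replication* is a multiset containing each exogenous factor once and each mechanism at least once. A *jointree* for it is a tree whose leaves host these factors. Suppose its edges are labeled by sets of variables. Two jointree nodes are *$X$-connected* if $X$ labels every edge between them.

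**Definition 1.** A labeling is *admissible* if every leaf that mentions a variable $X$ is $X$-connected to a leaf hosting $f_X$. The *cluster* of a leaf is the set of variables it mentions. The cluster of another node is the union of its incident labels. The *causal treewidth* $w(G)$ is the minimum, over all replications, jointrees and admissible labelings, of the largest cluster size minus one.

By Theorem 9 of Chen and Darwiche [2022], their jointree thinnings are admissible, and every minimal admissible labeling is a thinning. By their Theorem 15, $w(G)$ is therefore the width of the complete replication. Their final definition also requires the replication to have polynomial size. We do not impose this requirement, and our upper bound on $w(G)$ is claimed only without it. The two definitions agree when functional chains have bounded length, and Theorem 2 shows that the requirement is not needed for efficient inference.

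We next express $w(G)$ without replications. A *source path* is a path that starts at a root, and a *linkage* is a set of disjoint source paths.

**Definition 2.** The *closure* $\mathrm{cl}(\mathbf Y)$ is the set of nodes $X$ such that every source path ending at $X$ meets $\mathbf Y$. The *rank* $r(\mathbf S)$ is the least $|\mathbf Y|$ with $\mathbf S\subseteq\mathrm{cl}(\mathbf Y)$. We write $\kappa(G)$ for the least $k$ such that the moral graph has a tree decomposition whose bags have rank at most $k$.

Equivalently, $\mathrm{cl}(\mathbf Y)$ is obtained from $\mathbf Y$ by repeatedly adding endogenous nodes whose parents are all present. By Menger's theorem, $r(\mathbf S)$ is the size of a largest linkage ending in $\mathbf S$.

**Theorem 1.** $\kappa(G)\le w(G)+1\le 4\kappa(G)+\Delta$.

An *arithmetic circuit for $G$* has sum gates, product gates and non-negative constants, so it is monotone. Its inputs are the table entries and the evidence indicators of endogenous variables. It must output the sum of $\prod_X f_X$ over all instantiations compatible with the evidence. This must hold for all mechanisms, all evidence and all non-negative exogenous factors, normalized or not. Circuits compiled from causal jointrees have this property.

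**Theorem 2.** If variables have at most $q\ge2$ values, then $G$ has an arithmetic circuit of size $n^{O(1)}q^{O(w(G)+1)}$.

## CAUSAL GRIDS

There are two ways to supply a grid with independent inputs. One is to give each cell its own roots. The other is to feed roots in from one side and let mechanisms carry their values across; see Figure 1.

```
U → • ← U → • ← U          U → • → • → •
↓       ↓       ↓              ↓   ↓   ↓
•       •       •          U → • → • → •
↑       ↑       ↑              ↓   ↓   ↓
U → • ← U → • ← U          U → • → • → •
```

Figure 1: Two rows of an exogenous grid (left) and a mechanism grid of order 3 (right). Each U is a different root.

**Definition 3.** An *exogenous grid* of order $g$ consists of disjoint non-empty node sets $\mathbf B_{ij}$, $1\le i,j\le g$, such that:

- (a) each set is connected in the skeleton;
- (b) every endogenous node in a set has a parent in that set;
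- (c) an edge of $G$ joins $\mathbf B_{ij}$ and $\mathbf B_{i'j'}$ whenever $|i-i'|+|j-j'|=1$.

**Definition 4.** A *mechanism grid* of order $g$ consists of a linkage $R_1,\dots,R_g$, the *rows*, and disjoint paths $C_1,\dots,C_g$, the *columns*. Each row and column intersect in a non-empty common subpath. Each row meets the columns in increasing order, and each column meets the rows in increasing order.

Let $\gamma(G)$ be the largest order of a grid of either kind in $G$. The following is our main result.

**Theorem 3.** For every causal graph $G$ with $n\ge16$ nodes,
$$\lfloor\gamma(G)/2\rfloor-1\;\le\; w(G)\;\le\;\big(\gamma(G)\,\Delta\,\log\log n\big)^{O(1)}\log n .$$

The classical grid theorem has one obstruction and no dependence on $n$. Neither feature can be retained here.

**Theorem 4.** Among causal graphs with at most two parents per node, there are:

- (a) graphs with mechanism grids of any order but no exogenous grid of order 3;
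- (b) graphs with exogenous grids of any order but no mechanism grid of order 3;
- (c) for every $h\ge 4$, a graph with $n\le2^{h+2}$, $\gamma(G)\le2$ and $w(G)\ge h/8-2$.

Hence, for any fixed $g,\Delta\ge3$, the largest causal treewidth of an $n$-node graph with no grid of order $g$ is $(\log n)^{1+o(1)}$. The graphs in (c) play a role similar to that of layered wheels for induced subgraphs [Sintiari and Trotignon, 2021].

## INFERENCE WITH BINARY VARIABLES

Each grid supports hard instances, for different reasons. In a mechanism grid, two signals can cross using three exclusive-or gates. In an exogenous grid, planar instances need no crossings, since a signal can be guessed afresh at a nearby root and then checked by evidence.

**Theorem 5.** There is a constant $\alpha>0$ with the following property. Let $H$ be a planar graph with at most $\alpha\gamma(G)$ vertices, all of degree 1, 2 or 3. Then there are binary mechanisms for $G$, evidence $\mathbf e$ on endogenous variables, and distinct roots $U_v$ for $v\in V(H)$ such that the following holds. An instantiation of the $U_v$ extends to a root instantiation that yields $\mathbf e$ iff $\{v:U_v=1\}$ is an independent set of $H$. Given the grid, these can be computed in time $N^{O(1)}$.

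We thus obtain an unconditional converse to Theorem 2, which applies to every individual causal graph.

**Theorem 6.** If $G$ has an arithmetic circuit of size $S$ when all variables are binary, then $w(G)\le(\log(S+N))^{O(1)}$.

The next result drops both monotonicity and exactness. An *estimator for $G$* is a Boolean circuit whose input consists of binary mechanisms, evidence $\mathbf e$, and root probabilities given as ratios of $5n$-bit integers. Its output is a ratio of integers within a factor $2^n$ of $\Pr(\mathbf e)$.

**Theorem 7.** Assume that for some $\epsilon>0$ and all large $m$, deciding satisfiability of formulas of length $m$ requires Boolean circuits of size $2^{m^\epsilon}$. If $G$ has an estimator of size $S$, then $w(G)\le(\log(S+N))^{O(1)}$.

Combining Theorems 2, 3, 6 and 7 gives the following characterization.

**Corollary 1.** For any class of causal graphs over binary variables, the following are equivalent:

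- (a) $w(G)\le(\log N)^{O(1)}$;
- (b) $\gamma(G)\le(\log N)^{O(1)}$;
- (c) the class has arithmetic circuits of size $2^{(\log N)^{O(1)}}$.

Under the assumption of Theorem 7, they are also equivalent to the class having estimators of size $2^{(\log N)^{O(1)}}$.

## CONCLUSION

We showed that causal treewidth, with unrestricted replication, is explained by two kinds of grid, up to polynomial losses and an unavoidable logarithmic factor. Both grids are hard over binary variables. Causal treewidth therefore determines which binary causal graphs compile into monotone circuits of quasi-polynomial size. Under a standard assumption, no other way of exploiting unknown mechanisms can move this boundary. Our exponents are large and have not been optimized. We leave open whether polynomial-size circuits over binary variables force $w(G)=O(\log N)$.

## PROOFS

### PROOF OF THEOREM 1

For the first inequality, take a minimal admissible labeling of width $w(G)$, with clusters $\mathbf C_i$. We claim that the bags $\mathrm{cl}(\mathbf C_i)$ form a tree decomposition of the moral graph. Every family lies in a leaf bag. We show in topological order that $T_X=\{i:X\in\mathrm{cl}(\mathbf C_i)\}$ is connected.

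By minimality, every $i$ with $X\in\mathbf C_i$ is $X$-connected to a leaf hosting $f_X$. This settles exogenous $X$. For endogenous $X$, we have $T_X=\{i:X\in\mathbf C_i\}\cup\bigcap_PT_P$, where $P$ ranges over the parents of $X$. The intersection is a subtree containing all leaves that host $f_X$, so $T_X$ is connected.

For the second inequality, take a tree decomposition with bags $\mathbf B_i$ of rank at most $\kappa(G)$. We may assume its tree has maximum degree 3.

*Making the bags closures.* Assign independent vectors to the roots, and assign to every other node a generic linear combination of its parents' vectors. The span of any set $\mathbf S$ then has dimension $r(\mathbf S)$ [Lindström, 1973]. Enlarge each bag by all nodes whose vectors lie in its span.

The result is still a tree decomposition. To see this, let $\mathbf A$ and $\mathbf A'$ be the unions of the original bags on two sides of tree node $j$, so that $\mathbf A\cap\mathbf A'=\mathbf B_j$. Suppose a vector has a representation $a$ supported in $\mathbf A$ and a representation $a'$ supported in $\mathbf A'$. All linear relations are generated by those of the families, and each family lies in $\mathbf A$ or $\mathbf A'$. So $a-a'=\rho+\rho'$ for relations $\rho,\rho'$ supported in $\mathbf A,\mathbf A'$. Then $a-\rho=a'+\rho'$ is a representation supported in $\mathbf B_j$.

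Let $\mathbf Y_i$ be a smallest set whose closure contains the enlarged bag $\mathbf B_i$. Comparing dimensions shows that $\mathbf Y_i$ and $\mathbf B_i$ have the same span. Hence $\mathbf B_i=\mathrm{cl}(\mathbf Y_i)$.

*Building the jointree.* Label tree edge $(i,j)$ with $(\mathbf Y_i\cup\mathbf Y_j)\cap\mathbf B_i\cap\mathbf B_j$. When the family of $X$ lies in $\mathbf B_i$, define a tree $T(i,X)$ recursively. Its top node is joined to a leaf hosting $f_X$, by an edge labeled with the family of $X$. For each parent $P\notin\mathbf Y_i$, it is also joined to a fresh copy of $T(i,P)$, by an edge labeled $\mathbf Y_i\cup\{P\}$. Attach these trees as follows.

1. For each $X$, choose a *home* $i$ whose bag contains its family, and attach $T(i,X)$ there with label $\mathbf Y_i$.
2. Whenever $X\notin\mathbf Y_i$ labels an original edge at $i$, attach $T(i,X)$ at $i$ with label $\mathbf Y_i\cup\{X\}$.

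Prune leaves that host no factor. No exogenous factor is replicated, since a root in $\mathbf B_i$ lies in $\mathbf Y_i$. Clusters have size at most $4\kappa(G)$ at original nodes and at most $\kappa(G)+\Delta$ elsewhere.

For admissibility, it suffices to show that $i$ is $X$-connected to $f_X$ whenever $X\in\mathbf Y_i$. Walk from $i$ toward the home of $X$. Every bag on the way contains $X$, so $X$ labels the next edge as long as $X\in\mathbf Y_j$ at the current node $j$. We thus reach an attachment of type 2, or else the attachment of type 1. □

### PROOF OF THEOREM 2

By Theorem 1, there is a tree decomposition with at most $n$ bags, each contained in some $\mathrm{cl}(\mathbf Y)$ with $|\mathbf Y|\le w(G)+1$. Families also have size at most $w(G)+1$.

For each instantiation of $\mathbf Y$, apply the mechanisms to obtain values for $\mathrm{cl}(\mathbf Y)\setminus\mathbf Y$, and restrict to the bag. The resulting list has at most $q^{w(G)+1}$ entries. It contains the restriction of every complete instantiation of non-zero weight. Give weight zero to repeated entries, and run the jointree algorithm with tables indexed by list positions. A message compares pairs of entries for agreement on the separator.

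The indicator that a variable takes a given value in a given entry is a sum of products of mechanism entries and earlier indicators. Agreement and repetition are Boolean functions of these indicators. They need no subtraction if each bit $a$ is kept with its complement $\bar a$, since conjunction is then $(ab,\ \bar a+a\bar b)$. This gives a circuit of the stated size. On the inputs of an estimator, its values have $n^{O(1)}$ bits, so it also yields an exact estimator with polynomial overhead. □

### PROOF OF THEOREM 3

**The lower bound.** Given pairwise intersecting connected sets, some bag of any tree decomposition meets them all. In an exogenous grid of order $g$, apply this to the unions of one row and one column of sets. The bag meets every row or every column, so it meets $g$ of the sets. Each of these contains a source path to the bag, which therefore has rank at least $g$.

In a mechanism grid, let $h=\lfloor g/2\rfloor$, and let $C'_j$ be the part of $C_j$ from row $h+1$ onward. Use the sets $R_i\cup C'_j$ with $i>h$. If the bag meets all these rows, it has rank at least $h$. Otherwise it meets every $C'_j$. A set of fewer than $h$ nodes misses one of the first $h$ rows and misses a column, so it misses a source path to the bag. Again the rank is at least $h$, and Theorem 1 applies.

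**Setup for the upper bound.** Let $g=\max(3,\gamma(G)+1)$, and fix a topological order of $G$. A *forest* is a set of disjoint out-trees in $G$, each starting at a root of $G$. Its *contact graph* has a vertex for each tree, and two trees are adjacent if an edge of $G$ joins them.

A $g\times g$ grid minor in a contact graph gives an exogenous grid of order $g$. Graphs without this minor have treewidth $g^{O(1)}$ [Chekuri and Chuzhoy, 2016]. Hence there is an integer $\tau=g^{O(1)}$, $\tau\ge1$, such that **every contact graph has treewidth at most $\tau$**.

Lemmas 1 to 3 show that a linkage cannot be crossed by many long paths. Lemma 4 uses this to replace overlapping linkages by a single forest. Lemma 5 converts separators of contact graphs into separators of low rank.

A *$(t,L)$-pipeline* consists of a linkage of $t$ paths, called *tracks*, and $L$ disjoint intervals of the topological order, called *windows*. For each window and each ordered pair of tracks, some path inside the window must lead from the first track to the second.

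**Lemma 1.** $G$ has no $(t,L)$-pipeline with $t=3g^4$ and $L=2g^5t$.

*Proof.* We show that such a pipeline yields a mechanism grid of order $g$. Group its windows into $2g^2t$ *blocks* of $g^3$ consecutive windows. Each block defines a digraph $A$ on the tracks. It has an arc $x\to y$ if a path inside one of the block's windows leads from $x$ to $y$ with no interior node on a track.

Choose a random sequence $\Sigma$ of $g$ distinct tracks. For distinct $z,y,b\in\Sigma$, let $A'=A-(\Sigma\setminus\{z,y,b\})$. If $z$ reaches $b$ in $A'$, call a track other than $z,b$ a *bottleneck* if it lies on every $z$–$b$ path of $A'$. The bottlenecks occur in the same order on all these paths. Call the triple *bad* if $y$ is among the first $g$ bottlenecks.

Once the other $g-1$ members of $\Sigma$ are fixed, $A'$ is determined and $y$ is uniform on $t-g+1$ tracks. A block therefore has a bad triple with probability at most $g^4/(t-g+1)\le1/2$. Fix $\Sigma$ so that at least $g^2t$ blocks have no bad triple, and call these blocks *good*. Within a block, write $z\Rightarrow b$ if $A$ has a $z$–$b$ path with no interior vertex in $\Sigma$.

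*Case 1: in every good block, $z\Rightarrow b$ for all distinct $z,b\in\Sigma$.* Fix $z,b$ and take $t$ successive good blocks. Starting from $R=\{z\}$, each block has an arc from $R$ to a new track that is $b$ or lies outside $\Sigma$. Add this track to $R$, and stop when $b$ is added.

The arcs leading to $b$ come from increasing blocks, so they can be joined by moving forward along tracks. This gives a path of $G$ from $z$ to $b$ whose interior avoids $\Sigma$. Joining $g-1$ such paths in succession gives a column across the tracks of $\Sigma$. We can build $g$ columns one after another, which gives the grid.

*Case 2: some good block has distinct $u,b\in\Sigma$ with $u\not\Rightarrow b$.* In each of its windows, take a path from $u$ to $b$ with the fewest edges off the tracks. By acyclicity and minimality, it meets each track in one subpath or not at all. The tracks it visits form a path $\pi$ of $A$.

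Let $z$ be the last member of $\Sigma\setminus\{b\}$ on $\pi$ with $z\not\Rightarrow b$, and let $y$ be the next member of $\Sigma$ on $\pi$. Then $y\ne b$, $z\Rightarrow y$ and $y\Rightarrow b$. So $y$ is a bottleneck for $(z,y,b)$. As the triple is not bad, its first $g$ bottlenecks $x_1,\dots,x_g$ precede $y$.

Follow $\pi$ from $z$ to $y$ and then a path witnessing $y\Rightarrow b$. No track repeats, since otherwise $y$ could be avoided. Hence $\pi$ visits $x_1,\dots,x_g$ in this order. These tracks depend only on $(z,y)$, and some $g$ of the $g^3$ windows give the same pair. Their paths are the columns of a grid with rows $x_1,\dots,x_g$. □

The peeling in the next proof follows the height tables of Milans [2017].

**Lemma 2.** Let $\mathcal P$ be a linkage and $\mathcal Q$ a set of disjoint paths, each with at most $a$ members. Suppose that at least $\epsilon a^2$ pairs in $\mathcal P\times\mathcal Q$ intersect, where $0<\epsilon\le1$ and $a\ge t(300L/\epsilon)^9$. Then $G$ has a $(t,L)$-pipeline.

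*Proof.* Choose one common node, the *meeting*, for each intersecting pair. The meetings are distinct, and we order them topologically. Put
$$h=8L,\quad \ell=2h+2,\quad p=\lfloor\epsilon a/(4\ell)\rfloor,\quad \beta=(p/2a)^4a .$$
Then $p/2a\ge\epsilon/(16\ell)$, so $p\ge\beta\ge\beta^2/(2a)>2t\ell$.

Perform $\ell$ rounds. In each, every path selects its last $p$ remaining meetings, or all of them if it has fewer, and all selected meetings are removed. At most $\epsilon a^2/2$ meetings are removed in total, so one survives.

Let $V_j$ be the set of paths that still have a meeting after round $j$. Each $x\in V_j$ selected exactly $p$ meetings in round $j$. Write $x\to_jy$ if its meeting with $y$ was one of them. For $j\ge2$ we have:

(1) If $x\to_jy$, then $y\in V_{j-1}$, and all meetings selected by $y$ in round $j-1$ come after its meeting with $x$.

*One step.* Let $B\subseteq V_j$ with $j\ge3$ and $|B|\ge\beta$. Let $m(v,z)$ count the pairs $(b,c)$ with $b\in B$,
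$$b\to_jv\to_{j-1}z\quad\text{and}\quad b\to_jc\to_{j-1}z .$$
Each $b$ starts $p^2$ two-step sequences, which end at no more than $2a$ paths. By Cauchy–Schwarz,
$$\sum_{v,z}m(v,z)\ge|B|p^4/(2a)=2\beta|B|(2a)^2 .$$
Each term is at most $2a|B|$, so at least $2a\beta$ terms are at least $\beta|B|$. Hence some $v$ has a set $B'\subseteq V_{j-2}$ of at least $\beta$ paths $z$ with $m(v,z)\ge\beta^2$. For each such $z$, the counted pairs form a bipartite graph of maximum degree at most $2a$. It has a matching of size at least $\beta^2/(2a)>2t\ell$.

*Routes.* Take $x\in\mathcal Q\cap V_\ell$ and let $B_0=\{y:x\to_\ell y\}\subseteq\mathcal P$. Apply the step $h$ times to obtain $v_i$ and $B_i$ for $1\le i\le h$. Start from $2t$ distinct members of $B_h$ and work backward through the matchings. This produces $2t$ sequences $b_0,c_1,b_1,\dots,c_h,b_h$. The matchings are large enough to make all paths in all sequences distinct.

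By (1), each sequence defines a source path, its *route*, which follows $b_0,c_1,b_1,\dots$ and switches at the meetings. Let $e_i$ be the meeting of $c_i$ and $b_i$, and end the route at $e_h$. Every node lies on at most two routes.

For any two routes, possibly equal, $e_i$ strictly precedes and reaches $e'_{i+2}$. Indeed, by (1) we may follow $b_i$, $v_{i+1}$, $b'_{i+1}$ and $c'_{i+2}$ in turn. Let $E_i$ consist of the nodes $e_{2i}$ of all routes. We can then split the topological order into consecutive intervals $I_1,\dots,I_{4L}$ with $E_i\subseteq I_i$.

*The pipeline.* Let $W$ be the union of the routes. Fewer than $t$ nodes cannot meet all routes. By Menger's theorem, $W$ contains a linkage of $t$ paths from the starts of the routes to $E_{4L}$. No edge of $W$ skips an interval, so each of these tracks meets every interval.

A node of $W$ in $I_i$ reaches a node of $E_{i+1}$ along its route. It therefore reaches all of $E_{i+2}$, and so every node of $W$ in $I_{i+3}$. Groups of four consecutive intervals are the required windows. □

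The next proof uses the sampling method of Clarkson and Shor [1989].

**Lemma 3.** There is an integer $d=g^{O(1)}$ with the following property. If $\mathcal P$ is a linkage and $\mathcal Q$ is a set of disjoint paths that each meet at least $d$ members of $\mathcal P$, then $|\mathcal Q|\le7\tau d|\mathcal P|$.

*Proof.* Take $t,L$ from Lemma 1 and let $\epsilon=1/(7\tau)$, $d=t(300L/\epsilon)^9$ and $a=7\tau d$. Shorten each path of $\mathcal Q$ so that it meets exactly $d$ members of $\mathcal P$. Call two members *partners* if some path of $\mathcal Q$ meets both, and fix such a path as their *witness*.

Given $\mathcal P'\subseteq\mathcal P$, keep each of its members independently with probability $1/d$. A pair of partners in $\mathcal P'$ *succeeds* if both are kept and their witness meets no other kept path. This has probability at least $d^{-2}(1-1/d)^{d-2}\ge1/(3d^2)$.

The witness of a successful pair has a subpath from one partner to the other whose interior avoids all kept paths. Attach this interior to the first partner as a branch. Different successful pairs have different witnesses, so we obtain a forest. Its contact graph has an edge for each successful pair, and it has at most $\tau$ edges per vertex. Taking expectations, $\mathcal P'$ contains at most $3\tau d|\mathcal P'|$ pairs of partners.

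We can therefore order $\mathcal P$ so that each member has at most $6\tau d$ later partners. Assign each path of $\mathcal Q$ to the earliest member it meets. If $|\mathcal Q|>a|\mathcal P|$, some member is assigned $a$ paths. Together they meet at most $6\tau d+1\le a$ members, in $ad=\epsilon a^2$ intersecting pairs. Lemmas 2 and 1 now contradict each other. □

**Lemma 4.** Consider $c\ge1$ linkages, and call their paths *wires*, counted with multiplicity. There is a forest covering exactly the nodes of the wires in which every tree meets at most $(cg)^{O(1)}\log n$ wires.

*Proof.* Let $G_0$ be the union of the wires and let $D=cd$.

*Step 1: cells.* We partition $G_0$ into *cells* by visiting its nodes in topological order. At node $X$, merge $X$ with all open cells that meet a wire through $X$. If the new cell meets at least $D$ wires, declare it *full* and never change it again. Otherwise it is *open*. The following properties hold by induction.

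- A cell meets at most $cD$ wires, each in one subpath.
- The intersection graph of these subpaths is connected.
- A wire passes through full cells in the order in which they became full, possibly followed by one open cell.

We compare full cells by this order.

*Step 2: counting full cells.* Given a set $\mathcal K$ of full cells, a *run* is a maximal sequence of consecutive cells on a wire that all belong to $\mathcal K$. We claim:

(2) If $\mathcal K$ has $\nu$ runs, then $|\mathcal K|\le(cg)^{O(1)}\nu$.

We may assume $|\mathcal K|>4D^2\nu$. Call a wire *relevant* if it has a run. Let $\lambda=4cD^3$, and cut the runs into as few *pieces* of at most $\lambda$ cells as possible. We view each piece as a subpath of its wire. The number of pieces is at most $\nu+cD|\mathcal K|/\lambda\le|\mathcal K|/(2D^2)$.

Suppose more than half of the cells of $\mathcal K$ are designated *active*. We construct a path that meets at least $D$ relevant wires and lies in at most $D^2$ pieces, each having an active cell.

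For this construction only, peel the active cells in $D^2$ rounds. In round $j$, let $K_j(x)$ be the last remaining active cell of piece $x$, if there is one, and remove all these cells at once. Some cell $K_0$ survives every round. Moreover:

(3) If a cell of piece $x$ survives round $j$, then $K_j(x)$ exists and is later than that cell.

We maintain a node $s$, a set $R$ of pieces, a cell $K$ and an index $j$. The invariant has two parts for each $x\in R$:

- some node of $x$, in a cell no later than $K$, is reachable from $s$ within the pieces of $R$;
- $K_j(x)$ is later than $K$.

The pieces of $R$ thus lie on distinct wires. Initially $K=K_0$, $j=D^2$, $R$ holds one piece through $K_0$, and $s$ is a node of that piece in $K_0$.

While $|R|<D$, let $K'$ be the earliest of the cells $K_j(x)$ for $x\in R$. At least $D$ pieces pass through $K'$, including one from $R$. By connectivity, some piece $y\notin R$ meets a piece of $R$ at a node of $K'$. This node is reachable because $K'$ is later than $K$. Add $y$ to $R$, replace $K$ by $K'$, and decrease $j$ by one. The invariant is preserved by (3).

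When $|R|=D$, either the path built so far meets $D$ relevant wires, or some $x\in R$ lies on a wire it has not met. In the latter case, extend the path from $s$ to the reachable node of $x$. Restart with this node as $s$ and with $R=\{x\}$, keeping $K$ and $j$. At most $D-1$ extensions are needed, each taking $D-1$ steps. So $j$ stays positive and at most $D^2$ pieces are used.

Now start with all cells of $\mathcal K$ active and repeat this construction. The pieces used by one path contain at most $D^2\lambda$ cells, through which at most $cD^3\lambda$ pieces pass. Deactivate all cells on the latter pieces, of which there are at most $cD^3\lambda^2$. Every subsequent path is then disjoint from this one.

We obtain at least $|\mathcal K|/(2cD^3\lambda^2)$ disjoint paths. Each meets at least $d$ relevant wires from one of the $c$ linkages. Apply Lemma 3 to the relevant wires of each linkage. This shows that there are at most $7\tau d\nu$ paths, which proves (2).

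*Step 3: closures meet few cells.* Let $\mathbf F$ be the closure of a set $\mathbf Y$ in $G_0$. A wire can start in $\mathbf F$, or enter it, only at a node of $\mathbf Y$. So the wires have at most $c|\mathbf Y|$ maximal subpaths in $\mathbf F$, and at most $2c|\mathbf Y|$ edges of $G_0$ have exactly one end in $\mathbf F$.

Hence at most $2c|\mathbf Y|$ cells lie partly in $\mathbf F$, and at most $c|\mathbf Y|$ open cells lie inside it. Let $\mathcal K$ be the set of full cells inside $\mathbf F$. Each run starts one of the maximal subpaths or follows a cell lying partly in $\mathbf F$. So there are at most $3c^2D|\mathbf Y|$ runs. By (2), $\mathbf F$ meets at most $(cg)^{O(1)}|\mathbf Y|$ cells.

*Step 4: the forest.* Call a node an *entry* if it is the first node of some wire in its cell. Give every node of $G_0$ demand $1/n$, and give entries an additional demand of 1. By Step 3, there is $\mu=(cg)^{O(1)}$ such that the closure of any $\mathbf Y$ has total demand at most $\mu|\mathbf Y|$. By the max-flow min-cut theorem, all demands can be met by a flow from the roots in which each node handles at most $\mu$ units, including its own demand.

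The confluent flow theorem of Chen et al. [2007], with edges reversed, states the following. If such a flow from $k$ sources exists, then the nodes of positive demand can be covered by disjoint out-trees from the sources, each of total demand at most $(1+\ln k)\mu$.

Apply this in $G_0$. A tree that meets a cell contains an entry of that cell, namely a topmost node of the tree in the cell. So each tree meets at most $(1+\ln n)\mu$ cells, and at most $cD(1+\ln n)\mu$ wires. □

For a sufficiently large constant $C$, put
$$s=\lceil(g\Delta\log\log n)^C\log n\rceil,\qquad k=6\Delta s .$$
For any given constant $C'$, choosing $C$ large enough ensures $s\ge(g\Delta\log k)^{C'}\log n$.

The next proof combines a doubled graph, as used for trek separation [Sullivant et al., 2010], with the entropy analysis of the cut-matching game [Khandekar et al., 2007].

**Lemma 5.** For every set $\mathbf W$ of at most $k$ roots, there is a set $\mathbf Z$ with $|\mathbf Z|\le s$ such that each component of the skeleton minus $\mathrm{cl}(\mathbf Z)$ contains at most $2|\mathbf W|/3$ members of $\mathbf W$.

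*Proof.* Suppose not. Then $|\mathbf W|>s$. Form a digraph with two copies $X^+,X^-$ of each node and the following arcs:

- $P^+\to X^+$ and $X^-\to P^-$ for each edge $P\to X$;
- $X^+\to X^-$ for each node $X$;
- $U^-\to U^+$ for each root $U$.

Call a partition $(\mathbf A,\mathbf B)$ of $\mathbf W$ *balanced* if both parts have size at most $2|\mathbf W|/3$. We claim that every balanced partition admits $s$ disjoint paths from $\mathbf A^+$ to $\mathbf B^-$.

Otherwise, by Menger's theorem, the copies of a set $\mathbf Z$ of fewer than $s$ nodes meet all such paths. For $X\notin\mathrm{cl}(\mathbf Z)$, the nodes $X^+$ and $X^-$ reach each other while avoiding these copies. Every skeleton edge outside $\mathrm{cl}(\mathbf Z)$ can thus be crossed in both directions. So no component of the skeleton minus $\mathrm{cl}(\mathbf Z)$ meets both $\mathbf A$ and $\mathbf B$, and $\mathbf Z$ satisfies the lemma, a contradiction.

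Call these $s$ paths *chains*. They match $s$ members of $\mathbf A$ with $s$ members of $\mathbf B$. Their maximal segments of plus copies form a linkage of $G$, and so do their reversed maximal segments of minus copies.

We play $T=\lfloor8k\ln k/s\rfloor+1=O(\Delta\log k)$ rounds. Each round chooses a balanced partition and adds its $s$ chains.

To choose the partition, apply Lemma 4 to the at most $2T$ linkages from earlier rounds, if there are any. Add uncovered members of $\mathbf W$ as singleton trees. The contact graph has treewidth at most $\tau$. We can therefore remove at most $\tau+1$ trees so that each remaining component holds at most half of $\mathbf W$. Each removed tree holds at most one member of $\mathbf W$. Group the components and removed trees into a balanced partition.

An earlier chain with ends in different parts must meet a removed tree. Distinct chains have distinct wires, so the number of such chains is at most $(\tau+1)(2Tg)^{O(1)}\log n\le s/8$.

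Give each $U\in\mathbf W$ a distribution $\pi_U$ on $\mathbf W$, initially concentrated on $U$. After each round, replace the distributions of each matched pair by their average. For the current partition, call the mass that $\pi_U$ puts on the part not containing $U$ *misplaced*. Averaging within a part preserves the total misplaced mass, and averaging across parts raises it by at most 1. So this total is at most $s/8$ before the current round.

At most $s/2$ roots therefore have misplaced mass above $1/4$. Hence at least $s/2$ newly matched pairs have distributions at total variation distance at least $1/2$. By Pinsker's inequality, averaging such a pair raises the sum of their entropies by at least $1/4$ nats. Averaging never lowers this sum. The total entropy after $T$ rounds is thus at least $Ts/8>k\ln k$, which is impossible. □

**The upper bound.** For a connected set $\mathbf K$ of the moral graph, let $\partial\mathbf K$ be the set of its outside neighbors. We prove the following by induction on $|\mathbf K|$. If $r(\partial\mathbf K)<k$, then the moral graph on $\mathbf K\cup\partial\mathbf K$ has a tree decomposition with bags of rank at most $7\Delta s$, one of which contains $\partial\mathbf K$.

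Pick $X\in\mathbf K$, and let $\mathbf Y$ be a smallest set whose closure contains $\partial\mathbf K\cup\{X\}$. Then $|\mathbf Y|\le k$, and by Menger's theorem a linkage joins a set $\mathbf W$ of roots to all of $\mathbf Y$. Take $\mathbf Z$ from Lemma 5.

A source path that avoids $\mathbf Z$ stays in one component of the skeleton minus $\mathrm{cl}(\mathbf Z)$. So each such component contains at most $2k/3+s$ members of $\mathbf Y$. Let $\mathbf Z'$ consist of $\mathbf Z$ and its parents, so $|\mathbf Z'|\le\Delta s$. Use the top bag
$$\mathbf B=\mathrm{cl}(\mathbf Y\cup\mathbf Z')\cap(\mathbf K\cup\partial\mathbf K).$$
It contains $\partial\mathbf K\cup\{X\}$ and has rank at most $7\Delta s$.

Let $\mathbf K'$ be a component of $\mathbf K\setminus\mathbf B$ in the moral graph, so $\partial\mathbf K'\subseteq\mathbf B$. Two moral neighbors outside $\mathrm{cl}(\mathbf Z')$ are adjacent in the skeleton or have a common child. Such a child is not in $\mathbf Z$, and so not in $\mathrm{cl}(\mathbf Z)$. Hence $\mathbf K'$ and $\partial\mathbf K'\setminus\mathrm{cl}(\mathbf Z')$ lie in one component $\mathbf M$ of the skeleton minus $\mathrm{cl}(\mathbf Z)$.

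A source path to $\partial\mathbf K'$ that avoids $\mathbf Z'$ therefore lies in $\mathbf M$, and it must meet $\mathbf Y$. It follows that
$$r(\partial\mathbf K')\le|\mathbf Y\cap\mathbf M|+|\mathbf Z'|\le2k/3+s+\Delta s<k .$$
By induction, each $\mathbf K'$ has a suitable decomposition, which we attach to $\mathbf B$.

Applying this to the components of the moral graph gives $\kappa(G)\le7\Delta s$. Theorem 1 completes the proof. □

### PROOF OF THEOREM 4

We use two observations. First, a planar graph with all roots on its outer face has no exogenous grid of order 3. Indeed, each set of such a grid contains a root. Adding a vertex adjacent to all roots keeps the graph planar, which would make the $3\times3$ grid outerplanar.

Second, a mechanism grid of order 3 contains two distinct paths with the same ends, where the last node has a child. They run from $R_1\cap C_1$ to $R_2\cap C_2$.

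Parts (a) and (b) follow by extending the right and left graphs of Figure 1 to any order.

For (c), take a complete binary tree with levels $0,\dots,h$, directed away from its $2^h$ leaves at level 0. These leaves are the roots of $G$. Give every two consecutive nodes on each level $i\ge1$ a new common child with no children. Then $n\le2^{h+2}$, and the two observations give $\gamma(G)\le2$.

Let $p=\lfloor h/2\rfloor$. Levels $1,\dots,p$ with their added children, together with source paths to $p$ nodes of level $p$, contain a $p\times p$ grid minor. So every tree decomposition has a bag with at least $p$ nodes.

On the other hand, $|\mathrm{cl}(\mathbf Y)|\le4|\mathbf Y|$ for every $\mathbf Y$. To see this, let $\mathbf Y$ contain $y$ tree nodes and let its closure contain $m$. Each of the other $m-y$ has both parents in the closure, and no two share a parent, so $m\le2y$. Each tree node has at most two added children, so at most $m$ added nodes lie in $\mathrm{cl}(\mathbf Y)\setminus\mathbf Y$.

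Hence $\kappa(G)\ge p/4$, and Theorem 1 gives $w(G)\ge h/8-2$. □

### PROOF OF THEOREM 5

Mechanisms ignore all parents not mentioned below, and unused endogenous nodes are constant.

**Mechanism grids.** Let $X_{ij}$ be the first node of $R_i\cap C_j$, and let each column start at row 1. All other endogenous grid nodes copy their predecessors, as do the $X_{1j}$ that are endogenous. For $i>1$, node $X_{ij}$ can then compute any function of the values to its left and above it.

Divide the $X_{ij}$ into $3\times3$ blocks. In a block, a value $a$ arrives from the left at position $(2,1)$, and a value $b$ arrives from above at $(1,2)$. A *crossing* block uses the exclusive-or crossover [McColl, 1981] and has the values
$$\begin{matrix}\cdot&b&b\\ a&a\oplus b&a\\ a&b&a\wedge b\end{matrix}$$
Each entry is a function of its left and upper neighbors. The block passes $a$ to the right and $b$ downward. A *reading* block instead copies $a$ to $(2,2)$, $(2,3)$ and $(3,2)$.

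Use one row of blocks for each vertex $v$, and let $U_v$ be the root of its middle row. Use one column of blocks for each edge $uv$, where $u$ is above $v$. In this column, put a reading block at $u$ and crossing blocks elsewhere. Observe that position $(3,3)$ of the block at $v$ is 0. This states exactly that $U_u\wedge U_v$ is false. A grid of order $5|V(H)|$ suffices.

**Exogenous grids.** Choose for each endogenous grid node a parent in its own set. This gives a forest whose contact graph $\Gamma$ has a grid minor of the same order.

A *gadget* is a 4-cycle $c_1c_2c_3c_4$ with a vertex $x$ adjacent to $c_1,c_2$ and a vertex $y$ adjacent to $c_3,c_4$. Form $H'$ by inserting three gadgets in series on every edge of $H$, each entered at $x$ and left at $y$. Then $H'$ is planar, has maximum degree 3, and has $O(|V(H)|)$ vertices.

A subdivision of such a graph can be found in polynomial time in a grid of linear side length [Tamassia and Tollis, 1989]. For small enough $\alpha$, this exhibits $H'$ as a minor of $\Gamma$. Since degrees are at most 3, we obtain a subdivision of $H'$ in $\Gamma$.

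Choose an edge of $G$ for each edge of this subdivision. In each tree used, take the smallest subtree containing the ends of the chosen edges. The result is a subdivision of $H'$ in the skeleton.

On each subdivided gadget cycle, the topologically last node is a *collider*: both cycle edges point into it. One of the routes $xc_2c_1c_4c_3y$ and $xc_1c_2c_3c_4y$ uses both edges. Keep that route and discard the rest of the gadget. We obtain a subdivision $H''$ of $H$ with at least three interior colliders on each subdivided edge.

Call a node with no incoming edge in $H''$ a *fork*. Since $H''$ meets each tree in a subtree, a fork is the top of such a subtree. The tree paths from the roots to the forks are therefore disjoint from each other and from the rest of $H''$. Let their nodes copy the root values, so that each fork carries its own root.

On each subdivided edge, choose an interior collider that is neither the first nor the last, and call it the *middle*. It splits the edge into two *halves*, each containing an interior fork. Counting only edges of $H''$, assign mechanisms and evidence as follows.

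- A node with one incoming edge copies its input.
- A middle computes the conjunction of its inputs and is observed to be 0.
- Any other node with at least two incoming edges and no outgoing edge tests whether its inputs are equal. It is observed to be 1.
- A node with two incoming edges and one outgoing edge computes the conjunction of its inputs.

Let an edge carry the value of its tail. Under the evidence, all edges of a half carry the same value. At a vertex $v$ of $H$, either all halves agree, or the outgoing half is the conjunction of the other two. Let $U_v$ be the root of an interior fork in that outgoing half, or in any half at $v$ in the first case.

Then $U_v=1$ forces every half at $v$ to carry 1, so the middles force $\{v:U_v=1\}$ to be independent. Conversely, let $I$ be an independent set. Set the roots of all forks in the halves at $v$, including $v$ itself if it is a fork, to 1 if $v\in I$ and to 0 otherwise. This satisfies all the evidence. □

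### PROOF OF THEOREM 6

It suffices to show $\gamma(G)=O(1+\log^2S)$. Theorem 3 then applies with $n\le N$ and $\Delta=O(\log N)$, and graphs with $n<16$ have bounded $w(G)$.

Suppose $\gamma(G)$ is large. Apply Theorem 5 to a wall $H$, that is, a hexagonal grid, with $\Theta(\gamma(G))$ vertices and treewidth $\Omega(\sqrt{\gamma(G)})$. Fix the resulting mechanisms and evidence in the circuit. Keep the entries for $U_v=1$ and $U_v=0$ as indeterminates $x_v$ and $y_v$, and set all other exogenous entries to 1. The circuit now computes
$$\sum_{I\text{ independent}}a_I\prod_{v\in I}x_v\prod_{v\notin I}y_v,\qquad a_I>0 .$$

Remove gates that compute zero, and then gates that do not feed the output. As there is no cancellation, two children of a product gate cannot both mention the same $v$.

Replace sums by disjunctions, products by conjunctions, positive constants by true, $x_v$ by $\neg z_v$, and $y_v$ by $z_v$. We obtain a decomposable negation normal form circuit (DNNF) of size $O(S)$ for $\bigwedge_{uv\in E(H)}(z_u\vee z_v)$.

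Every DNNF for a monotone CNF of bounded arity and degree and of treewidth $t$ has size $2^{\Omega(t)}$ [Amarilli et al., 2020, Corollary 8.5]. Hence $S\ge2^{\Omega(\sqrt{\gamma(G)})}$. □

### PROOF OF THEOREM 7

Hardwire a largest grid of $G$. Given a graph $H$ as in Theorem 5, compute the mechanisms and evidence of that theorem. Set $\Pr(U_v=1)=2^{4n}/(2^{4n}+1)$, and make the other roots uniform.

Let $k$ be the size of a largest independent set of $H$. Up to a known normalizing constant, $\Pr(\mathbf e)$ is a sum of at most $2^n$ terms, the largest of which is $2^{4nk}$. After rescaling, the estimate lies between $2^{4nk-n}$ and $2^{4nk+2n}$. These intervals are disjoint for different $k$, so the estimate determines $k$.

Maximum independent set is NP-hard on planar graphs of maximum degree 3 [Garey and Johnson, 1977]. We thus obtain circuits of size $(S+N)^{O(1)}$ for satisfiability of formulas of length $\gamma(G)^{\Omega(1)}$. The assumption gives $\gamma(G)\le(\log(S+N))^{O(1)}$, and Theorem 3 completes the proof. □
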